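\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]

\newcommand{\up}[1]{\lceil #1\rceil_{\mathcal N}}
\newcommand{\dn}[1]{\lfloor #1\rfloor_{\mathcal N}}

\title{Adaptive Selection of Aggregate States\\ at a Rate Independent of the Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
In dynamic programming (DP) with discount factor $\alpha$, the error of aggregation is at most $\epsilon/(1-\alpha)$, where $\epsilon$ is the largest variation of the optimal cost within an aggregate state. We show that the aggregate states can be selected with no knowledge of the optimal cost, and that the bound improves in the process. Let $\epsilon_m$ be the least $\epsilon$ among all architectures with $m$ aggregate states. For any $k\ge1$ and $\delta>0$, we construct an architecture with at most $m$ aggregate states and error at most $\epsilon_m/2+\epsilon_m/(k(1-\alpha))+\delta$. For costs of unit size, the construction applies the Bellman operator $k(2m)^{O(m)}\log\big(2+1/((1-\alpha)\delta)\big)$ times, whatever the number of states. Thus a problem with a bounded number of distinct optimal costs is solved at a linear rate that depends on neither its size nor its discount factor. The results hold for every monotone max-norm contraction, and hence also for stochastic games and robust problems.
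\end{abstract}

\section{The Selection Problem}\label{sec:intro}

Our setting is a discounted problem with states $1,\ldots,n$, finite control sets $U(i)$, transition probabilities $p_{ij}(u)$, costs $g(i,u,j)$, and discount factor $\alpha\in(0,1)$. The optimal cost vector $J^*$ is the fixed point of the Bellman operator
$$(TJ)(i)=\min_{u\in U(i)}\sum_{j=1}^np_{ij}(u)\big(g(i,u,j)+\alpha J(j)\big).$$
We write $\|\cdot\|$ for the maximum norm. Adding a scalar to a vector means adding it to every component. The only properties of $T$ that we use are
\begin{equation}\label{eq:T}
J\le J'\ \Rightarrow\ TJ\le TJ',\qquad\qquad \|TJ-TJ'\|\le\alpha\|J-J'\|.
\end{equation}
An \emph{evaluation} is the computation of $TJ$ for one vector $J$, i.e., one value iteration. A bound $R\ge\|J^*\|$ is assumed known; one may take $R=1+\|T0\|/(1-\alpha)$.

An aggregation \emph{architecture} \cite{Ber12} consists of a finite set $\mathcal A$ of aggregate states and two matrices whose rows are probability distributions. These are the matrix $\Phi$ of aggregation probabilities $\phi_{ix}$ and the matrix $D$ of disaggregation probabilities $d_{xi}$. The architecture approximates $J^*$ by
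\begin{equation}\label{eq:agg}
\tilde J=\Phi r^*,\qquad\hbox{where}\qquad r^*=DT(\Phi r^*).
\end{equation}
The \emph{footprint} of $x\in\mathcal A$ is the set $S_x=\{i\mid\phi_{ix}>0\}$, which we take to be nonempty. The aggregation is \emph{hard} if the footprints are disjoint. Li and Bertsekas \cite{LiB25}, extending a result of Tsitsiklis and Van Roy \cite{TsV96}, have shown that if
\begin{equation}\label{eq:support}
d_{xi}=0\qquad\hbox{whenever }i\notin S_x,
\end{equation}
then
\begin{equation}\label{eq:LB}
\|\tilde J-J^*\|\le\frac{\epsilon}{1-\alpha},\qquad\hbox{where}\qquad
\epsilon=\max_{x\in\mathcal A}\,\max_{i,j\in S_x}|J^*(i)-J^*(j)|.
\end{equation}
They close by asking whether a better bound results when the aggregate states are chosen with the help of a prior approximation to $J^*$, and they suggest adaptive aggregation as a possible approach.

Let $\epsilon_m$ be the least value of $\epsilon$ over all architectures, hard or soft, with at most $m$ aggregate states. Equivalently, $\epsilon_m$ is the least common length of $m$ closed intervals that cover the numbers $J^*(1),\ldots,J^*(n)$. The architectures that attain it are defined through $J^*$, so it would seem that one must solve the problem before one can aggregate it well. Four lines of earlier work bear on this difficulty:
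\begin{itemize}
\item[(a)] \emph{Adaptive aggregation}: Bertsekas and Casta\~non \cite{BeC89} group states by Bellman residual to speed up the evaluation of a single policy; see also \cite{Ber19}. Chen et al.\ \cite{CGP21} treat the control problem, and group states by their current cost estimates. Their guaranteed rate is that of value iteration, for which the number of evaluations is proportional to $1/(1-\alpha)$.
\item[(b)] \emph{Accelerated value iteration}: Anchored methods reduce the residual to $O(R/N)$ in $N$ evaluations \cite{LeR23}, \cite{ZuC25}. Deflation removes dominant eigenvalues, but in \cite{LRR25} only one eigenvalue is removed in the control case. Methods that combine residuals linearly cannot improve on the rate $\alpha$ in the worst case \cite{GoG23}. This remains so when $\epsilon_2=0$; see Example~\ref{ex:span}.
\item[(c)] \emph{Fixed point algorithms}: Let $\ell$ be the number of bits of accuracy sought. A max-norm contraction can be solved with $O(\ell^n)$ evaluations \cite{ShS03}, and a monotone one with $(O(\ell))^{\lceil n/3\rceil}$ evaluations \cite{BFG25}. The method of \cite{CLY24} needs only $O(n^2\ell)$ evaluations, with exponential work between them. All these counts grow with the number of states.
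\item[(d)] \emph{Choice of disaggregation probabilities}: For hard aggregation, Van Roy \cite{Van06} and Petrik and Subramanian \cite{PeS14} show that suitable weights remove a factor $1/(1-\alpha)$ from the loss of the resulting policy. The general problem of choosing $D$ is raised in \cite{Ber18}.
\end{itemize}

In this paper we answer the question of \cite{LiB25} affirmatively, and we show that no prior approximation is needed. Given positive integers $m$ and $k$, and a scalar $\delta>0$, we construct an architecture with at most $m$ aggregate states for which
\begin{equation}\label{eq:main}
\|\tilde J-J^*\|\le\frac{\epsilon_m}{2}+\frac{\epsilon_m}{k(1-\alpha)}+\delta.
\end{equation}
The construction is deterministic, is not told $\epsilon_m$, and uses
\begin{equation}\label{eq:ell}
k\,(2m)^{O(m)}\,\ell\quad\hbox{evaluations},\qquad\hbox{where}\qquad
\ell=\log_2\Big(2+\frac{R}{(1-\alpha)\delta}\Big).
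\end{equation}
All constants in the $O(\cdot)$ notation are absolute. For $k=2$, Eq.~\eqref{eq:main} matches, up to $\delta$, the bound \eqref{eq:LB} of the best architecture. As $k$ increases it approaches $\epsilon_m/2$, which no hard aggregation with $m$ aggregate states can beat. For fixed $m$ and $k$ the running time is nearly linear in the size of the model. Nothing is assumed about mixing, recurrent classes, or similarity of the transition probabilities within an aggregate state.

\section{The Rounded Iteration}\label{sec:round}

Suppose for the moment that $J^*$ takes $m$ values, and that we know these values but not which state has which. Start from the largest, and round each value iteration down to the list. The maximum error strictly decreases until it is zero, and it is always a difference of two listed values. Hence $J^*$ is reached within $m^2$ iterations, regardless of $\alpha$. (Rounding to a list of admissible values has been used for energy games by Chatterjee et al.\ \cite{CHK14}.)

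This argument is fragile. It needs the list to an accuracy of order $(1-\alpha)\delta$, and there are about $2^{m\ell}$ such lists. We will instead round the \emph{differences} between values to a small grid. Only $(2m)^{O(m)}$ lists then need to be distinguished, and whenever the result is inaccurate, we learn something about the location of a true difference.

Fix positive integers $M$ and $E$, and let $\eta=(1-\alpha)E/3$. A \emph{grid} is a set $\mathcal N$ of integers in $[-M,M]$ that contains $0$ and $M$, and satisfies $\mathcal N=-\mathcal N$. For an integer $a\in[-M,M]$, let $\dn a$ be the largest grid point that is at most $a$, and let $\up a$ be the smallest one that is at least $a$. The \emph{gap} of $a$ is the open interval
$$I(a)=\big(\dn a,\ \up a\big),$$
which is empty if $a\in\mathcal N$. For every real $d$ we have
\begin{equation}\label{eq:gap}
d\notin I(a)\ \hbox{ and }\ \big(a\le d\ \hbox{ or }\ \dn a<d\big)\qquad\Longrightarrow\qquad\up a\le d.
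\end{equation}

Let $\mathcal W$ be the family of subsets of $\{0,\ldots,M\}$ that can be generated from $\{0\}$ in $m$ steps of the following kind: adjoin a number $x+a+b$, not necessarily new, where $x$ is already present, $a\in\mathcal N$, and $b\in\{-1,0,1\}$. Then
\begin{equation}\label{eq:count}
|\mathcal W|\le\big(3m|\mathcal N|\big)^m.
\end{equation}
Each $W\in\mathcal W$ has at most $m+1$ elements, which we call \emph{levels}.

For each $W\in\mathcal W$ we generate vectors $J_0\ge J_1\ge\cdots\ge J_L$ with components in $W$, where $L=m(m+1)$. All components of $J_0$ equal $\max W$. Given $J_t$, we form for each level $x>0$ the vector
$$Z_t^x(j)=\dn x+\up{J_t(j)-x},\qquad j=1,\ldots,n,$$
and we say that $x$ \emph{passes} at state $i$ if
\begin{equation}\label{eq:pass}
(TZ_t^x)(i)\ge\dn x-\eta.
\end{equation}
Then $J_{t+1}(i)$ is the largest level $x\le J_t(i)$ that passes at $i$, or $0$ if there is none. The states that share a level may be viewed as a tentative aggregate state. Finally, we set
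$$Y_W(i)=\up{J_L(i)},\qquad Y(i)=\max_{W\in\mathcal W}Y_W(i).$$
Computing $Y$ takes at most $mL|\mathcal W|$ evaluations. With each $W$ we also associate the set
$$B_W=\bigcup_{x,y\in W}I(y-x)\ \cup\ \bigcup_{x\in W}\big(I(x)-E\big).$$
At most $(m+1)^2$ of the intervals in this union are nonempty.

\begin{proposition}[Bounds from the Rounded Iteration]\label{prop:round}
Let $\bar J$ be a vector with components in $\{0,\ldots,M\}$ that takes at most $m$ distinct values and satisfies $\|T\bar J-\bar J\|\le\eta$. Let $\Delta$ be the set of all differences $a-b$ with $a,b\in\{0,M,\bar J(1),\ldots,\bar J(n)\}$. Then:
\begin{itemize}
\item[(a)] $Y\ge\bar J$.
\item[(b)] If $W\in\mathcal W$ and $B_W\cap\Delta=\emptyset$, then $Y_W\le\bar J+E$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\bar W=\{0,\bar J(1),\ldots,\bar J(n)\}$. We first find a set $W\in\mathcal W$ and an increasing bijection $f:\bar W\to W$ such that $f(0)=0$ and
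\begin{equation}\label{eq:same}
\up{f(a)-f(b)}=\up{a-b},\quad\dn{f(a)-f(b)}=\dn{a-b},\qquad a,b\in\bar W.
\end{equation}
Start with $f$ equal to the identity. Join $a$ and $b$ by an edge if $f(a)-f(b)$ is within distance $1$ of $\mathcal N$. If this graph is disconnected, subtract $1$ from $f$ outside the component of $0$, and repeat.

Every difference that changes in such a step was at distance at least $2$ from $\mathcal N$, so it stays in the same gap. Thus Eq.~\eqref{eq:same} is preserved. Since $0$ and $M$ are grid points, $f$ remains increasing, with values in $\{0,\ldots,M\}$. The sum of these values decreases at each step, so the process ends with a connected graph. The set $W=f(\bar W)$ can then be generated from $\{0\}$ along a spanning tree, so it belongs to $\mathcal W$.

For this $W$ we show by induction that $J_t(i)\ge f(\bar J(i))$ for all $i$. This is true for $t=0$. Assume it for $t$, fix $i$, and let $x=f(\bar J(i))$. We may suppose that $x>0$. By Eq.~\eqref{eq:same},
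$$\up{J_t(j)-x}\ge\up{f(\bar J(j))-f(\bar J(i))}\ge\bar J(j)-\bar J(i),\qquad j=1,\ldots,n,$$
and the scalar $s=\bar J(i)-\dn x$ is nonnegative. Hence $Z_t^x\ge\bar J-s$, and Eq.~\eqref{eq:T} yields
$$(TZ_t^x)(i)\ge(T\bar J)(i)-\alpha s\ge\bar J(i)-\eta-s=\dn x-\eta.$$
So $x$ passes at $i$. Since $x\le J_t(i)$, we obtain $J_{t+1}(i)\ge x$, which completes the induction. It follows that
$$Y(i)\ge\up{f(\bar J(i))}=\up{\bar J(i)}\ge\bar J(i).$$

(b) The numbers
$$e_t=\max_j\big(J_t(j)-\bar J(j)\big),\qquad t=0,\ldots,L,$$
are nonincreasing and take at most $m(m+1)=L$ distinct values. Hence $e_{t+1}=e_t$ for some $t<L$. Let $i$ attain the maximum that defines $e_{t+1}$, and let $x=J_{t+1}(i)$, so that $e_t=x-\bar J(i)$. We claim that $e_t\le E$.

If $x=0$, then $e_t\le0$. Otherwise $x$ passes at $i$. By the definition of $e_t$,
$$J_t(j)-x\le\bar J(j)-\bar J(i),\qquad j=1,\ldots,n.$$
The right side belongs to $\Delta$, so it does not lie in the gap of the left side. By Eq.~\eqref{eq:gap}, the inequality remains true when the left side is rounded up. Thus $Z_t^x\le\bar J+s$, where now $s=\dn x-\bar J(i)$. If $s>0$, Eqs.~\eqref{eq:pass} and \eqref{eq:T} give
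$$\dn x-\eta\le(TZ_t^x)(i)\le\bar J(i)+\eta+\alpha s,$$
so that $s\le2\eta/(1-\alpha)<E$. Therefore $\dn x<\bar J(i)+E$, whatever the sign of $s$.

Since $\bar J(i)\in\Delta$ and $I(x)-E\subset B_W$, we have $\bar J(i)+E\notin I(x)$. Equation~\eqref{eq:gap} then gives $x\le\up x\le\bar J(i)+E$, which proves the claim.

Consequently $J_L(j)\le\bar J(j)+E$ for all $j$. As before, $\bar J(j)+E$ lies outside the gap of $J_L(j)$, and one more use of Eq.~\eqref{eq:gap} yields $Y_W(j)\le\bar J(j)+E$.
\end{proof}

Lower bounds are obtained by reflection. The operator $T'J=M-T(M-J)$ satisfies Eq.~\eqref{eq:T}. The vector $M-\bar J$ satisfies the hypotheses of Prop.~\ref{prop:round} for $T'$, with the same set $\Delta$. We denote by $Y'_W$ and $Y'$ the vectors computed with $T'$ in place of $T$. Then
\begin{equation}\label{eq:sandwich}
M-Y'\le\bar J\le Y.
\end{equation}

\section{The Adaptive Algorithm}\label{sec:alg}

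If the two sides of Eq.~\eqref{eq:sandwich} are far apart at some state, Prop.~\ref{prop:round}(b) supplies a few intervals, one of which contains an element of $\Delta$. We do not know which one, so we refine the grid in all of them. For this we use the reweighting technique of Clarkson \cite{Cla95}, in the form given for hitting sets by Br\"onnimann and Goodrich \cite{BrG95}.

We first normalize. Let $\zeta=(1-\alpha)\delta/25$, and replace $T$ by the operator
$$J\mapsto\big(T(\zeta J-R)+R\big)/\zeta.$$
This operator satisfies Eq.~\eqref{eq:T}. Its fixed point has components in $[0,M]$, where $M$ is the least power of two with $M\ge\max\{2,2R/\zeta\}$. Note that $\log M=O(\ell)$. Let
$$K=(m+2)^2,\qquad q=4K^2.$$

The algorithm maintains a vector $V$, a scale $E$, and a weight for each integer in $[-M,M]$. Initially $V=0$, $E=M$, and all weights are $1$. A \emph{round} consists of the following:
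\begin{itemize}
\item[(i)] Let $\Omega$ be the total weight. For $s=1,\ldots,q$, find the least integer at which the cumulative weight reaches $s\Omega/q$, and let $Q$ be the set of these integers. Let $\mathcal N$ consist of the elements of
$$\{0,M\}\cup Q\cup(Q+E)$$
that lie in $[-M,M]$, together with their negatives. Compute $Y$ and $Y'$.
\item[(ii)] If $Y(i)+Y'(i)-M>2E$ for some $i$, choose $W$ and $W'$ with $Y_W(i)=Y(i)$ and $Y'_{W'}(i)=Y'(i)$. Double the weight of each integer in $B_W\cup B_{W'}$. We call this a \emph{doubling round}.
\item[(iii)] Otherwise, replace each $V(i)$ by the point of $[V(i)-3E,\,V(i)+3E]$ that is nearest to $Y(i)-E$. Then halve $E$.
\end{itemize}
The algorithm stops when $E<1$, or when the number of doubling rounds exceeds $6K\ln(2M+1)$. It returns $V$, converted back to the original units.

\begin{proposition}[Approximation without Prior Knowledge]\label{prop:alg}
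Let $T$ satisfy Eq.~\eqref{eq:T}. The algorithm uses $(2m)^{O(m)}\ell$ evaluations and $(2m)^{O(m)}(n\ell+\ell^2)$ other arithmetic operations, and its output satisfies
$$\|V-J^*\|\le\frac{25\,\epsilon_m}{1-\alpha}+\delta.$$
\end{proposition}

\begin{proof}
We work in the normalized units, and write $\hat\epsilon=\epsilon_m/\zeta$. Partition the states into at most $m$ groups, on each of which $J^*$ varies by at most $\hat\epsilon$. On each group, let $\bar J$ be the midpoint of the range of $J^*$, rounded to the nearest integer. Then
$$\|\bar J-J^*\|\le\frac{\hat\epsilon+1}2,\qquad\|T\bar J-\bar J\|\le\hat\epsilon+1.$$
Thus Prop.~\ref{prop:round} applies to $\bar J$ in every round in which
$$E\ge E^*,\qquad\hbox{where}\qquad E^*=\frac{3(\hat\epsilon+1)}{1-\alpha}.$$
We call these rounds \emph{valid}. They precede all other rounds. The set $\Delta$ is the same in all of them, and $|\Delta|\le K$.

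Consider a valid doubling round. Either $Y_W(i)>\bar J(i)+E$ or $Y'_{W'}(i)>M-\bar J(i)+E$. By Prop.~\ref{prop:round}(b), the weight of some element of $\Delta$ is doubled.

On the other hand, a gap contains no point of $Q$ or of $Q+E$. So none of the intervals that make up $B_W\cup B_{W'}$ contains a point of $Q$, and each has weight at most $\Omega/q$. There are at most $2K$ of them, so the total weight grows by a factor of at most $1+2K/q=1+1/(2K)$. After $N$ valid doubling rounds, comparing the heaviest element of $\Delta$ with the total gives
$$2^{N/K}\le(2M+1)\,e^{N/(2K)}.$$
Since $\ln2-1/2>1/6$, we obtain $N\le6K\ln(2M+1)$. As $E^*>1$, neither stopping rule can apply while $E\ge E^*$.

We next show that
\begin{equation}\label{eq:inv}
\|V-\bar J\|\le2E
\end{equation}
holds initially and after each valid round. Initially it is clear, and a doubling round changes neither $V$ nor $E$. In a valid round of type (iii), Eq.~\eqref{eq:sandwich} gives
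$$\bar J\le Y\le M-Y'+2E\le\bar J+2E.$$
Hence $Y-E$ is within $E$ of $\bar J$, and so within $3E$ of $V$. The new $V$ therefore equals $Y-E$, and Eq.~\eqref{eq:inv} holds after $E$ is halved.

In particular, Eq.~\eqref{eq:inv} holds at the first moment at which $E<E^*$. From then on, whatever the rounds produce, each component of $V$ moves by at most $3E(1+\frac12+\frac14+\cdots)=6E$ in total. At termination we thus have
$$\|V-J^*\|\le8E^*+\frac{\hat\epsilon+1}2\le\frac{25(\hat\epsilon+1)}{1-\alpha}.$$
Multiplying by $\zeta$ gives the stated bound.

Finally, there are $O(m^2\ell)$ rounds, and $|\mathcal N|\le4q+3=O(m^4)$. By Eq.~\eqref{eq:count}, a round takes $(2m)^{O(m)}$ evaluations, and $(2m)^{O(m)}n$ operations to form and compare the vectors. The weights are piecewise constant, and each doubling round adds $O(m^2)$ pieces. They are stored in this form, so updating them and finding $Q$ takes $m^{O(1)}\ell$ operations per round.
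\end{proof}

When $J^*$ takes at most $m$ values, we have $\epsilon_m=0$, and Prop.~\ref{prop:alg} solves the problem to any accuracy. This is always the case for $m=n$. So the fixed point of \emph{any} monotone contraction, such as the value of a discounted zero-sum stochastic game, can be found with $(2n)^{O(n)}\ell$ evaluations and $(2n)^{O(n)}\ell^2$ other operations. The exponent of $\ell$ in the running time does not grow with $n$, in contrast with \cite{ShS03} and \cite{BFG25}. We use this special case in the next section.

\section{The Error Bound}\label{sec:bound}

It remains to turn an approximation to $J^*$ into an architecture. Grouping states by their approximate costs is not enough, because Eq.~\eqref{eq:LB} would multiply the error by $1/(1-\alpha)$ once more. We show that suitable disaggregation probabilities prevent any amplification, for soft as well as hard aggregation. Given $\Phi$, define
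$$e(r)=\max_{x\in\mathcal A}\,\max_{i\in S_x}|r_x-J^*(i)|.$$
We have $\|\Phi r-J^*\|\le e(r)$. The minimum of $e(r)$ is $\epsilon/2$, with $\epsilon$ as in Eq.~\eqref{eq:LB}.

\begin{proposition}[Choice of Disaggregation Probabilities]\label{prop:disagg}
Let $\Phi$ be a matrix of aggregation probabilities with $m$ columns, and let $r^0\in\mathbb R^m$.
\begin{itemize}
\item[(a)] There is a matrix $D$ that satisfies Eq.~\eqref{eq:support}, has at most two positive entries in each row, and yields $\|\tilde J-J^*\|\le e(r^0)$. In particular, some such $D$ yields $\|\tilde J-J^*\|\le\epsilon/2$.
\item[(b)] If $\|r^0\|\le R$, a matrix of this form with $\|\tilde J-J^*\|\le e(r^0)+\delta$ can be computed from $\Phi$ and $r^0$ with $(2m)^{O(m)}\ell$ evaluations.
\end{itemize}
\end{proposition}

\begin{proof}
Let $(Gr)_x$ be the point nearest to $r_x$ in the interval
$$\Big[\min_{i\in S_x}(T\Phi r)(i),\ \max_{i\in S_x}(T\Phi r)(i)\Big].$$
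(Intervals of this kind are familiar from bounded-parameter models \cite{GLD00}.) Since $(Gr)_x$ is the median of $r_x$ and the two endpoints, $G$ is monotone and nonexpansive. It is computed with one evaluation of $T$.

For every $i\in S_x$, the number $(Gr)_x$ lies between $r_x$ and $(T\Phi r)(i)$. Both of these are within $e(r)$ of $J^*(i)$. Hence
\begin{equation}\label{eq:noharm}
e(Gr)\le e(r).
\end{equation}
Writing each $(Gr)_x$ as a convex combination of the two endpoints defines a matrix $D_r$ of the required form, with $Gr=D_rT(\Phi r)$. The mapping $r'\mapsto D_rT(\Phi r')$ is a contraction of modulus $\alpha$. So the solution $r^*$ of Eq.~\eqref{eq:agg} with $D=D_r$ satisfies
\begin{equation}\label{eq:resid}
\|r^*-r\|\le\frac{\|Gr-r\|}{1-\alpha}.
\end{equation}

For $\gamma\in(0,1)$, the mapping $G_\gamma r=\gamma r^0+(1-\gamma)Gr$ is a monotone contraction of modulus $1-\gamma$. Let $r^\gamma$ be its fixed point. By the convexity of $e$ and Eq.~\eqref{eq:noharm}, we have $e(r^\gamma)\le\gamma e(r^0)+(1-\gamma)e(r^\gamma)$. Therefore
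\begin{equation}\label{eq:rgamma}
e(r^\gamma)\le e(r^0),\qquad\|Gr^\gamma-r^\gamma\|=\gamma\|Gr^\gamma-r^0\|\le2\gamma\,e(r^0).
\end{equation}

For part (a), let $r$ be a limit point of $r^\gamma$ as $\gamma\to0$. Then $Gr=r$ and $e(r)\le e(r^0)$. By Eq.~\eqref{eq:resid}, the choice $D=D_r$ gives $r^*=r$.

For part (b), note that $e(r^0)\le2R$ and $\|r^\gamma\|\le3R$. Let $\delta'=(1-\alpha)\delta/5$ and $\gamma=\min\{1/2,\,\delta'/(2R)\}$. Apply Prop.~\ref{prop:alg} to $G_\gamma$, whose fixed point has only $m$ components. This gives a vector $r$ with $\|r-r^\gamma\|\le\delta'$. The number of evaluations is $(2m)^{O(m)}\ell$, since $\log\big(2+3R/(\gamma\delta')\big)=O(\ell)$. By Eq.~\eqref{eq:rgamma}, $\|Gr-r\|\le4\delta'$. With $D=D_r$, Eq.~\eqref{eq:resid} gives $\|r^*-r^\gamma\|\le5\delta'/(1-\alpha)=\delta$, so $e(r^*)\le e(r^0)+\delta$.
\end{proof}

We can now prove the main result. Part (a) addresses the question of \cite{LiB25} as it was posed, and part (b) dispenses with the prior approximation.

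\begin{proposition}[Error Bound for Adaptive Aggregation]\label{prop:main}
Let $T$ satisfy Eq.~\eqref{eq:T}, let $m$ and $k$ be positive integers, and let $\delta>0$. In each of the following cases one can compute a hard aggregation architecture that has at most $m$ aggregate states and satisfies Eq.~\eqref{eq:support}.
\begin{itemize}
\item[(a)] Given any vector $V$, and using $(2m)^{O(m)}\ell$ evaluations, one obtains
$$\|\tilde J-J^*\|\le\frac{\epsilon_m}2+2\|V-J^*\|+\delta.$$
\item[(b)] Given no such vector, and using $k(2m)^{O(m)}\ell$ evaluations, one obtains
$$\|\tilde J-J^*\|\le\frac{\epsilon_m}{2}+\frac{\epsilon_m}{k(1-\alpha)}+\delta.$$
\end{itemize}
In both cases there are $(2m)^{O(m)}(n\ell+\ell^2)$ other arithmetic operations.
\end{proposition}

\begin{proof}
(a) Let $\rho=\|V-J^*\|$. Truncate the components of $V$ to $[-R,R]$, which does not increase the error. They can be covered by $m$ intervals of length $\epsilon_m+2\rho$. Whether a given length suffices is decided in $O(mn)$ operations, by covering greedily from the left. Bisection on the length therefore partitions the states into at most $m$ groups, on each of which $V$ varies by at most $\epsilon_m+2\rho+\delta$.

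Take these groups as the footprints, and let $r^0_x$ be the midpoint of the range of $V$ on $S_x$. Then $\|r^0\|\le R$ and
$$e(r^0)\le\frac{\epsilon_m}2+2\rho+\frac\delta2.$$
Now apply Prop.~\ref{prop:disagg}(b) with $\delta/2$ in place of $\delta$.

(b) Let $h=50k$. The operator $T^h$ is a monotone contraction with modulus $\alpha^h$ and fixed point $J^*$. Apply Prop.~\ref{prop:alg} to it with accuracy $\delta/4$, and let $V$ be the image of the output under $T^h$. Since $1-\alpha^h\ge h\alpha^h(1-\alpha)$, we have
$$\|V-J^*\|\le\frac{25\,\alpha^h\epsilon_m}{1-\alpha^h}+\frac\delta4\le\frac{\epsilon_m}{2k(1-\alpha)}+\frac\delta4.$$
The result follows from part (a) with $\delta/2$ in place of $\delta$. The operation counts follow from Prop.~\ref{prop:alg}.
\end{proof}

The proposition also covers biased aggregation \cite{Ber19}. For a bias vector $V_0$, we apply it to the operator $J\mapsto T(V_0+J)-V_0$, and $\epsilon_m$ then refers to $J^*-V_0$.

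Two examples indicate what is essential in these results. The first is a variant of the chain examples of \cite{GoG23} and \cite{LeR23}. It shows that momentum, anchoring, and Krylov or Anderson extrapolation cannot exploit a small number of optimal costs.

\begin{example}[Linear Combinations Do Not Suffice]\label{ex:span}
Consider states $0,1,\ldots,n$ and a single policy, with transition matrix $P$. State $0$ is absorbing, and state $i\ge1$ moves to $i-1$. Let $J^*(0)=0$, let $J^*(i)=1$ for $i\ge1$, and let the cost vector be $g=(I-\alpha P)J^*$. Then $\epsilon_2=0$.

Suppose that each iterate of a method is a linear combination of the constant vector and the earlier residuals $TJ-J$. After $N<n$ evaluations its error has the form $p(\alpha P)J^*+c$, where $c$ is a scalar, $p(z)=\sum_{t=0}^Np_tz^t$, and $p(1)=1$. The $i$th component of $p(\alpha P)J^*$ is $s_i=\sum_{t<i}p_t\alpha^t$, with $s_0=0$. Summation by parts gives
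$$1=\sum_{t=0}^N\alpha^{-t}(s_{t+1}-s_t)\le2\alpha^{-N}\max_i|s_i|.$$
The error therefore has norm at least $\alpha^N/4$. Such a method needs order $1/(1-\alpha)$ evaluations to reach error $1/8$, while Prop.~\ref{prop:alg} needs $O\big(\log(2/(1-\alpha))\big)$.
\end{example}

Call a method \emph{anonymous} if two states receive equal components, in each vector submitted to $T$ and in the output, whenever they have had equal components in all vectors returned by $T$ so far. Value iteration from a constant vector is anonymous, and so are the methods of Props.~\ref{prop:alg} and \ref{prop:main}(b).

\begin{example}[Lower Bounds]\label{ex:lower}
Consider a single policy on two chains $a_0,\ldots,a_N$ and $b_0,\ldots,b_N$, whose last states are absorbing. For $t<N$, the states $a_t$ and $b_t$ have the same cost. Each moves to its successor with probability $\beta_t$ and otherwise stays in place. By induction on $s$, the first $s$ evaluations of an anonymous method return equal components at $a_t$ and $b_t$ for all $t\le N-s$. After $N$ evaluations the error is thus at least $|J^*(a_0)-J^*(b_0)|/2$.

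First take $\beta_t=1$, with cost $1-\alpha$ at $a_N$ and zero cost elsewhere. Then $J^*(a_t)=\alpha^{N-t}$ and $J^*(b_t)=0$, so $\epsilon_2\le N(1-\alpha)$. If $N(1-\alpha)\le1/2$, the error is at least
$$\frac{\alpha^N}2\ge\frac14\ge\frac{\epsilon_2}{4N(1-\alpha)}.$$
So for anonymous methods and fixed $m\ge2$, the tradeoff in $k$ given by Eqs.~\eqref{eq:main} and \eqref{eq:ell} is optimal up to the logarithmic factor.

Next let $m=2v$, $N=v^2-1$, and $1-\alpha\le1/v^2$. Take $\beta_t=(t+1)(1-\alpha)/\alpha$, and define the costs by $g=(I-\alpha P)J^*$, where
$$J^*(a_t)=t-(t\bmod v),\qquad J^*(b_t)=-1-(t\bmod v).$$
The difference of these values is $t+1=\alpha(t+1+\beta_t)$, so the costs at $a_t$ and $b_t$ do agree for $t<N$. Here $\epsilon_m=0$, yet the error is at least $1/2$ after $m^2/4-1$ evaluations.
\end{example}

The order $m^2$ is exact when we count steps of lookahead in place of evaluations. Indeed, $Y(i)$ and $Y'(i)$ depend only on the grid, the scale, and the problem data within $m(m+1)$ transitions of $i$. If steps (ii) and (iii) are applied at a single state $i$, the proof of Prop.~\ref{prop:alg} goes through for that component. Thus $m(m+1)$ steps of lookahead determine $J^*(i)$ to within $25\epsilon_m/(1-\alpha)+\delta$, with no terminal cost approximation supplied. By Example~\ref{ex:lower}, $m^2/4-1$ steps do not.

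The factor $(2m)^{O(m)}$ is large and each evaluation visits every state, so the algorithm as it stands is of theoretical interest. We do not know whether the number of evaluations can be made polynomial in $m$ and $\ell$. A polynomial bound on the total work, under Eq.~\eqref{eq:T} alone, would for $m=n$ solve discounted turn-based stochastic games in polynomial time (cf.\ Condon \cite{Con92}). For Markovian decision problems the concavity of $T$, which we have not used, may make the question easier.

\end{document}
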